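# A Necessary and Sufficient Condition for Risk Convergence in Statistical Inference on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In supervised graph inference, edges are predicted from their endpoints, and the distribution of the data may change with the size of the graph. Biau and Bleakley showed that the optimal reconstruction risk over a class of rules converges when this distribution converges weakly, provided that the class is compact and has uniformly negligible decision boundaries. We replace these two hypotheses by a single condition, strictly weaker than the second alone, and prove that it is also necessary. The condition also characterizes the consistency of empirical risk minimization, with no Vapnik-Chervonenkis assumption. In finite dimension, we bound the speed of convergence from both sides. The classes for which convergence holds under every nonatomic limit are identified by one forbidden configuration. Convex costs are treated as well, and the results are illustrated on geometric graphs.

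*Index Terms* — Statistical learning, Graph inference, Graph reconstruction, Weak convergence, Uniformity classes, Product measures.

*AMS Classification*: 62G20, 60B10, 68Q32, 05C80.

## 1 Introduction

Many networks are known only in part. A protein network, for example, may come with measurements on all of its vertices, but with experimentally confirmed edges on a subgraph only. Vert and Yamanishi [16] treated the prediction of the remaining edges as a supervised learning problem. Biau and Bleakley [1] gave it a statistical model in which the joint law of two vertices and their edge label depends on the size $n$ of the graph and converges weakly as $n$ grows.

Two questions arise in this model. The first is how well one can learn under a given law, and much progress has been made on it. Papa, Bellet and Clémençon [14] obtained rates of order $\log n/n$. Livni and Mansour [13] and Coregliano and Malliaris [4] showed that distribution-free uniform convergence is governed by the Vapnik-Chervonenkis dimension of the one-variable slices of the rules.

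The second question is whether the best achievable risk converges when the law does. The main theorem of [1] answers it positively under a compactness condition (H1) and a boundary condition (H2). The latter comes from Billingsley and Topsøe [2], who proved that it characterizes uniform convergence along *all* weakly convergent sequences of measures. Later stability results, such as those of Christmann, Xiang and Zhou [3] and Guo, Xu and Zhang [9], give sufficient conditions for kernel methods. To our knowledge, no necessary and sufficient condition is available for the graph problem.

The difficulty is that the vertices of the graph are independent, so that only product measures occur, and the converse in [2] does not apply. Condition (H2) guards against moving every *pair* of vertices separately. We show that it is enough to guard against moving every *vertex* once, for all of its edges simultaneously. This leads to three results.

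- First, we define an oscillation $\omega_0$ of the class and show that the largest possible asymptotic jump of the optimal risk lies between $\omega_0/4$ and $\omega_0$. The conclusion of [1] therefore holds for all sequences if and only if $\omega_0=0$.

- Second, in finite dimension, we bound from above and below the change in the optimal risk caused by a given change of the law in Prokhorov distance.

- Third, we prove a dichotomy. Either the optimal risk converges for every nonatomic limit distribution of the vertices, or it can jump by $1/8$. A combinatorial property of the class, which involves no measure, decides between the two.

Several ingredients have antecedents. The mere removal of (H1) in the presence of (H2) can be deduced from [2]. Moduli of continuity defined by couplings were used by Eder [6] to describe compact sets of measures carried by graphs of functions; see also Lavenant and Savaré [12]. Our oscillation is of this kind, with the couplings restricted to act on each vertex independently. Deriving uniform laws of large numbers from uniformity in weak convergence goes back to Ranga Rao [15]. The dichotomy combines the convexity argument of Kővári, Sós and Turán [11] with a perfect set construction in the spirit of Eggleston [7].

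Section 2 describes the model and recalls the theorem of [1]. The three results above are stated in Section 3, together with their consequence for empirical risk minimization. Section 4 deals with convex costs and Section 5 with examples. Proofs are collected in Section 6.

## 2 The problem of risk convergence on graphs

Let $\mathcal X$ be a separable Banach space. Pairs are written $z=(x_1,x_2)$, products of spaces carry the maximum metric, and $\nu^2$ stands for $\nu\otimes\nu$. For a set $A$, we denote by $\partial A$ its boundary and by $A^\delta$ its open $\delta$-neighborhood.

An *edge law* is a probability measure $Q$ on $\mathcal X^2\times\{-1,1\}$ which is invariant under the exchange of $x_1$ and $x_2$, and whose marginal on $\mathcal X^2$ has the form $\nu^2$. We call $\nu$ its *vertex law*. A random graph with edge law $Q$ consists of independent vertices $X_1,\dots,X_n$ and labels $Y_{ij}=Y_{ji}$ such that each triple $(X_i,X_j,Y_{ij})$, $i\ne j$, has law $Q$, and any two triples with no common index are independent. Every edge law is realized by such a graph, since the labels may be drawn independently given the vertices.

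A *rule* is a symmetric Borel function $g:\mathcal X^2\to\{-1,1\}$. We set $G=\{g=1\}$, and let $G_x=\{x':g(x,x')=1\}$ be the set of neighbors of $x$. The reconstruction risk is
$$\mathbf R_Q(g)=Q\{(z,y):g(z)\ne y\}.$$
Throughout, $\mathcal G$ is a nonempty class of rules.

Fix a probability measure $\mu$ on $\mathcal X$ and a convex set $\mathcal M$ of probability measures containing $\mu$. A sequence $(P^n)$ of edge laws is *admissible* if its vertex laws belong to $\mathcal M$ and it converges weakly to an edge law $P$ with vertex law $\mu$. We then write $\mathbf R^n=\mathbf R_{P^n}$ and $\mathbf R=\mathbf R_P$. Three choices of $\mathcal M$ are of particular interest:

- the set $\mathcal M_{\rm all}$ of all laws, which covers every sequence considered in [1];
- the set $\mathcal M_{\rm na}$ of nonatomic laws, which gives exactly the model of [1] when $\mu$ is nonatomic;
- the set $\{\mu\}$, for which only the connection probabilities vary.

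Theorem 3.1 of [1] assumes the following.

**(H1)** $\mathcal G$ is compact in $L^1(\mu^2)$.

**(H2)** $\lim_{\delta\to0}\sup_{g\in\mathcal G}\mu^2\{(\partial G)^\delta\}=0$.

Its conclusion is that
$$\inf_{g\in\mathcal G}\mathbf R^n(g)\to\inf_{g\in\mathcal G}\mathbf R(g)\quad\text{as }n\to\infty. \tag{2.1}$$
These hypotheses involve only $\mathcal G$ and $\mu$. Our aim is to find all pairs $(\mathcal G,\mu)$ for which (2.1) holds along every admissible sequence.

## 3 Optimal risk and empirical risk minimization

### 3.1 Asymptotic risk behavior

A *$\delta$-perturbation* is a random triple $(X,X',X'')$ such that $X$ has law $\mu$, the laws of $X'$ and $X''$ belong to $\mathcal M$, and
$$\mathbb P\big\{\max(\|X'-X\|,\|X''-X\|)>\delta\big\}\le\delta .$$
Given two *independent* copies $(X_i,X_i',X_i'')$, $i=1,2$, we write $Z=(X_1,X_2)$, $Z'=(X_1',X_2')$ and $Z''=(X_1'',X_2'')$. The *vertex oscillation* of $\mathcal G$ is
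$$\omega(\delta)=\sup\mathbb P\{g(Z')\ne g(Z'')\},$$
where the supremum runs over all $g\in\mathcal G$ and all $\delta$-perturbations. This function is nondecreasing, and we let $\omega_0=\lim_{\delta\to0}\omega(\delta)$. Our condition is

**(H)** $\omega_0=0$.

**Theorem 3.1** *Let $\mathcal G$ be any class of rules.*

*(a) For every admissible sequence,*
$$\limsup_{n\to\infty}\ \sup_{g\in\mathcal G}|\mathbf R^n(g)-\mathbf R(g)|\le\omega_0 .$$

*(b) There is an admissible sequence such that $\inf_{g\in\mathcal G}\mathbf R^n(g)=0$ for all $n$, whereas $\mathbf R(h)\ge\omega_0/4$ for every rule $h$, in $\mathcal G$ or not.*

*In particular, (2.1) holds for every admissible sequence if and only if **(H)** is satisfied.*

Thus, if the optimal risks converge along all admissible sequences, the risks converge uniformly over the class. If they do not, there is a sequence of perfectly reconstructible graphs whose limit has positive Bayes risk.

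The next proposition helps to check **(H)** and to compare it with the earlier conditions. For $t\ge2$ and independent $X_1,\dots,X_t$ with law $\mu$, put
$$\omega_t(\delta)=\sup_{g\in\mathcal G}\mathbb E\Big\{\sup\frac1{t(t-1)}\sum_{i\ne j}\mathbf 1_{\{g(x_i',x_j')\ne g(x_i'',x_j'')\}}\Big\},$$
where the inner supremum is over all points $x_i',x_i''$ at distance at most $\delta$ from $X_i$. It is universally measurable, since its upper level sets are projections of Borel sets.

**Proposition 3.1**

*(i) $\omega(\delta)\le2\delta+\sup_{g\in\mathcal G}\mu^2\{(\partial G)^{2\delta}\}$. Hence **(H2)** alone implies **(H)**.*

*(ii) $\omega(\delta)\le2\delta+4\sup_{g\in\mathcal G}\sup_{x\in\mathcal X}\mu\{(\partial G_x)^{2\delta}\}$.*

*(iii) **(H)** implies that $\mathcal G$ is totally bounded in $L^1(\mu^2)$. The converse holds if $\mathcal M=\{\mu\}$.*

*(iv) If $\mathcal M=\mathcal M_{\rm all}$, then $\omega_0=\inf_{t\ge2,\,\delta>0}\omega_t(\delta)$.*

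Statement (iii) is a Kolmogorov-Riesz type criterion, close to Theorem 2.10 of [6]. Statement (iv) says that **(H)** holds when small displacements of the vertices of a *large* graph can change only a small proportion of the predictions. For comparison, **(H2)** amounts to $\omega_2(\delta)\to0$. Since $\omega_2/\binom t2\le\omega_t\le\omega_2$, no fixed value of $t$ improves on **(H2)**. The examples of Section 5 show that letting $t$ grow does.

Now let $g_n$ minimize over $\mathcal G$ the empirical risk
$$R_n(g)=\frac1{n(n-1)}\sum_{i\ne j}\mathbf 1_{\{g(X_i,X_j)\ne Y_{ij}\}}$$
of a random graph with $n$ vertices and edge law $P^n$. As usual, $g_n$ is chosen so that $\mathbf R^n(g_n)$ is a random variable.

**Corollary 3.1** *Let $\mathcal M=\mathcal M_{\rm all}$. Condition **(H)** holds if and only if*
$$\mathbb E\mathbf R^n(g_n)\to\inf_{g\in\mathcal G}\mathbf R(g)$$
*for every sequence of random graphs with admissible edge laws and every choice of the minimizers $g_n$.*

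Corollary 3.2 of [1] reaches this conclusion from **(H1)**, **(H2)** and a finite Vapnik-Chervonenkis dimension.

### 3.2 Error bounds

Let $\rho$ be the Prokhorov distance. We measure the speed of convergence in (2.1) by
$$\Delta(\delta)=\sup\Big|\inf_{g\in\mathcal G}\mathbf R_Q(g)-\inf_{g\in\mathcal G}\mathbf R_P(g)\Big| .$$
The supremum is over all edge laws $P$ with vertex law $\mu$, and $Q$ with vertex law in $\mathcal M$, such that $\rho(P,Q)\le\delta$.

**Theorem 3.2** *Assume that $\mathcal X$ has finite dimension $d\ge1$ and that $\mathcal M$ is $\mathcal M_{\rm all}$ or $\mathcal M_{\rm na}$. Then, for every class $\mathcal G$ and every $\delta\in(0,1]$,*
$$\tfrac14\,\omega(\delta/2)\le\Delta(\delta)\le\delta+9\,\omega\big((d+1)\delta\big).$$
*The upper bound also holds for $\sup_{g\in\mathcal G}|\mathbf R_Q(g)-\mathbf R_P(g)|$.*

*The order of the factor $d+1$ is optimal. More precisely, let $\mathcal X=\mathbb R^d$ with the $\ell_1$ norm, $d\ge2$. If $\Delta(\delta)\le C\{\delta+\omega(\lambda\delta)\}$ for all nonatomic $\mu$, all $\mathcal G$ and all $\delta\in(0,1]$, then $C\lambda\ge(d-1)/8$.*

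### 3.3 Distribution-free convergence

The law $\mu$ is usually unknown, so it is useful to know when **(H)** holds for all nonatomic $\mu$ at once.

Let $C_0$ and $D_0$ be nonempty finite subsets of $\mathcal X$. The grid $C_0\times D_0$ is *undecided* if, for every $\delta>0$, there are a rule $g\in\mathcal G$ and nonempty Borel sets $S_a^\sigma\subset\{a\}^\delta$ and $T_b^\sigma\subset\{b\}^\delta$ such that
$$g=\sigma\ \text{ on }S_a^\sigma\times T_b^\sigma\qquad\text{for all }a\in C_0,\ b\in D_0,\ \sigma\in\{-1,1\}.$$
In words, one small displacement of the vertices makes $g$ predict all the edges between $C_0$ and $D_0$, and another makes it predict none. The grid is *strongly undecided* if these sets can be chosen uncountable.

A *Cantor rectangle* is a product $C\times D$ of two subsets of $\mathcal X$ homeomorphic to the Cantor set. It is (strongly) undecided if all the finite grids it contains are.

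**Theorem 3.3** *Let $\mathcal M=\mathcal M_{\rm all}$.*

*(a) If $\mathcal G$ has no undecided Cantor rectangle, then **(H)** holds for every nonatomic $\mu$.*

*(b) Otherwise, there is a nonatomic $\mu$ with $\omega_0\ge1/2$. Consequently, some admissible sequence has $\inf_{\mathcal G}\mathbf R^n=0$ for all $n$ and $\inf_{\mathcal G}\mathbf R\ge1/8$.*

*The same statements hold for $\mathcal M=\mathcal M_{\rm na}$, with "strongly undecided" in place of "undecided".*

## 4 Convex risk minimization

Let $\mathcal F$ be a nonempty class of symmetric Borel functions $f:\mathcal X^2\to[-B,B]$. Let $\phi:\mathbb R\to[0,\infty)$ be a convex cost, with Lipschitz constant $L_B$ on $[-B,B]$. For an admissible sequence, set
$$\mathbf A^n(f)=\int\phi(-yf(z))\,\mathrm dP^n,\qquad\mathbf A(f)=\int\phi(-yf(z))\,\mathrm dP .$$
Let $f_n\in\mathcal F$ minimize the empirical version of $\mathbf A^n$ up to $1/n$. The vertex oscillation of $\mathcal F$ is
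$$\Omega(\delta)=\sup\mathbb E|f(Z')-f(Z'')|,\qquad\Omega_0=\lim_{\delta\to0}\Omega(\delta),$$
the supremum being over all $f\in\mathcal F$ and all $\delta$-perturbations.

**Theorem 4.1** *(a) For every admissible sequence,*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}|\mathbf A^n(f)-\mathbf A(f)|\le L_B\Omega_0 .$$
*If $\mathcal M=\mathcal M_{\rm all}$ and $\Omega_0=0$, then also $\mathbb E\mathbf A^n(f_n)\to\inf_{\mathcal F}\mathbf A$.*

*(b) Suppose that $\phi$ is twice continuously differentiable, with $\phi'>0$ and $\phi''\ge\kappa>0$ on $[-B,B]$. Then some admissible sequence satisfies*
$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal F}\mathbf A^n(f)\le\inf_{f\in\mathcal F}\mathbf A(f)-\frac{\kappa\Omega_0^2}{32}.$$

For the exponential and logit costs, $\Omega_0=0$ is thus necessary and sufficient for the optimal cost to converge along all admissible sequences.

Theorem 4.1 of [1] requires that $\mathcal F$ be compact and that $p(\delta,\varepsilon)\to0$ as $\delta\to0$ for each $\varepsilon>0$. Here $p(\delta,\varepsilon)$ is the supremum over $f\in\mathcal F$ of the $\mu^2$-measure of the points $z$ such that $f$ oscillates by more than $\varepsilon$ on $\{z\}^\delta$. The second requirement alone gives $\Omega_0=0$, because $\Omega(\delta)\le\varepsilon+2B\{2\delta+p(2\delta,\varepsilon)\}$.

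As an illustration, take the boosting class of all finite sums $\sum_jw_jg_j$ with $g_j\in\mathcal G$ and $\sum_j|w_j|\le B$. The triangle inequality and the choice $f=Bg$ give $\Omega(\delta)=2B\omega(\delta)$. The condition on this class is therefore exactly **(H)** on the base rules, with no restriction on the number of terms.

## 5 Examples

In this section $\mathcal X$ is the Euclidean space $\mathbb R^d$, and positive statements are made for $\mathcal M_{\rm all}$.

**Convex sets of neighbors.** Let $\mathcal G$ consist of all rules for which every $G_x$ is convex, and let $\mu$ have a bounded density with bounded support. The bound $\mu\{(\partial K)^\delta\}=O(\delta)$ holds uniformly over convex sets $K$ (intersect $K$ with a large ball, and use the monotonicity of the surface area of convex bodies). Proposition 3.1 (ii) gives $\omega(\delta)=O(\delta)$. Hence empirical risk minimization is consistent, and Theorem 3.2 yields
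$$\Big|\inf_{\mathcal G}\mathbf R^n-\inf_{\mathcal G}\mathbf R\Big|=O\big(\rho(P^n,P)\big).$$
The class contains every rule with $G=K\times K$, $K$ compact and convex. For $d\ge2$, even its slices therefore have infinite Vapnik-Chervonenkis dimension.

Condition **(H2)** can fail for a single rule of this class. Let $d=1$ and let $\mu$ be uniform on $[0,1]$. Take a Cantor set $K\subset[0,1]$ of measure $1/2$, all of whose nonempty relatively open subsets have positive measure. Take a sequence $(a_k,b_k)$ in $K\times K$, every tail of which is dense there. As $K$ is nowhere dense, we may choose successively nonempty open intervals $I_k\subset\{a_k\}^{1/k}$ and $J_k\subset\{b_k\}^{1/k}$ whose closures are pairwise disjoint and lie in $[0,1]\setminus K$. Put
$$G=\bigcup_k\,(I_k\times J_k)\cup(J_k\times I_k).$$
Each $G_x$ is an interval or is empty. However, every neighborhood of a point of $K\times K$ meets both $G$ and its complement in positive measure. So $\mu^2(\partial G)\ge1/4$, and this remains true after any modification of $G$ on a null set.

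**Distance thresholds.** Consider the rules which connect $x_1$ and $x_2$ when $\|x_1-x_2\|<r$, for $r>0$. They serve as base rules in [1]. *For this class, (2.1) holds for all nonatomic $\mu$ and all admissible sequences if and only if $d\le3$.*

Indeed, in an undecided grid all the distances $\|a-b\|$ are within $2\delta$ of a common threshold for every $\delta$, so they are equal. When $d\le3$, three distinct spheres of equal radius have at most two common points. No $3\times3$ grid is then undecided, and Theorem 3.3 (a) applies. When $d\ge4$, take two unit circles centered at the origin in orthogonal planes (the configuration of Lenz, see Erdős [8]). All distances between them equal $\sqrt2$. Small radial contractions and dilations show that Cantor subsets of these circles form a strongly undecided rectangle.

**Sparse exceptions.** Fix $s\ge2$, and let $\mathcal E$ be the class of rules whose set $G$ contains no $s\times s$ grid. No such grid is undecided, so $\mathcal E$ satisfies **(H)** for every nonatomic $\mu$. This does not follow from Proposition 3.1 (i) or (ii), since $\mathcal E$ contains matchings that are dense in $\mathcal X^2$ and stars with a dense set of leaves.

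The oscillation of the class $\{-ge:g\in\mathcal G,\ e\in\mathcal E\}$ is at most the sum of those of $\mathcal G$ and $\mathcal E$. Thus, for nonatomic $\mu$, the rules of a class satisfying **(H)** may be reversed on arbitrary sparse sets of this kind, and empirical risk minimization over the enlarged class remains consistent.

## 6 Proofs

### 6.1 Proof of Theorem 3.1

We work with a class $\mathcal F$ as in Section 4. When $\mathcal F=\mathcal G$, we have $\Omega=2\omega$. For every $\delta$-perturbation and every bounded Lipschitz function $\psi$ on $\mathcal X^2$,
$$\mathbb E|\psi(Z')-\psi(Z'')|\le2\delta\,\mathrm{Lip}(\psi)+4\delta\|\psi\|_\infty. \tag{6.1}$$
We shall repeatedly use the density of such functions in $L^1(\mu^2)$.

For each $\delta>0$, fix a partition $\Gamma_0,\dots,\Gamma_m$ of $\mathcal X$ into $\mu$-continuity sets, with $\mu(\Gamma_0)\le\delta/2$ and $\operatorname{diam}\Gamma_i\le\delta$ for $i\ge1$. To obtain one, cover $\mathcal X$ by countably many small balls with $\mu$-null boundary, keep finitely many, and make them disjoint.

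For a bounded Borel function $u$ on $\mathcal X^2$, let $\Pi u$ be equal on each cell $\Gamma_i\times\Gamma_j$ to the $\mu^2$-average of $u$ on that cell, and to $0$ if the cell is null. Then
$$\|\Pi u-u\|_{L^1(\mu^2)}\to0\quad\text{as }\delta\to0. \tag{6.2}$$
This is clear for Lipschitz $u$, and follows in general because $\Pi$ is a contraction of $L^1(\mu^2)$.

We attach a coupling to the partition. Let $X'$ have law $\nu$, let $I'$ be the index of the set $\Gamma_i$ containing it, and put
$$\tau(\nu)=\frac12\sum_i|\nu(\Gamma_i)-\mu(\Gamma_i)|.$$
By maximal coupling, there is an index $I$ with law $(\mu(\Gamma_i))_i$ such that $\mathbb P\{I\ne I'\}=\tau(\nu)$. Given $(X',I)$, draw $X$ from $\mu(\cdot\,|\,\Gamma_I)$. Then $X$ has law $\mu$ and
$$\mathbb P\{\|X-X'\|>\delta\}\le\tau(\nu)+\delta/2. \tag{6.3}$$
If $\nu\in\mathcal M$ and $\tau(\nu)\le\delta/2$, the triple $(X,X',X)$ is therefore a $\delta$-perturbation. For two independent copies of this construction,
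$$\Pi u(Z)=\mathbb E\{u(Z)\,|\,Z',I_1,I_2\}, \tag{6.4}$$
and $Z$ and $Z'$ lie in the same cell with probability at least $1-2\tau(\nu)$.

The theorem rests on two propositions.

**Proposition 6.1** *Let $\ell:[-B,B]\times\{-1,1\}\to\mathbb R$ be $L$-Lipschitz in its first argument. For every admissible sequence,*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\Big|\int\ell(f(z),y)\,\mathrm d(P^n-P)\Big|\le L\Omega_0 .$$

**Proof of Proposition 6.1.** Fix $\delta>0$. Let $K=\sup|\ell|$ and $u_y(z)=\ell(f(z),y)$. The vertex laws $\mu_n$ converge weakly to $\mu$, so $\tau(\mu_n)\to0$. We use the coupling above with $\nu=\mu_n$. As soon as $\tau(\mu_n)\le\delta/2$,
$$\begin{aligned}
\Big|\int(u_y-\Pi u_y)(z)\,\mathrm dP^n\Big|
&\le\mathbb E\max_y|u_y(Z')-\Pi u_y(Z')|\\
&\le\mathbb E\max_y|u_y(Z')-\Pi u_y(Z)|+4K\tau(\mu_n)\\
&\le L\,\mathbb E|f(Z')-f(Z)|+4K\tau(\mu_n)\qquad\text{(by (6.4))}\\
&\le L\Omega(\delta)+4K\tau(\mu_n).
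\end{aligned}$$
Next,
$$\Big|\int\Pi u_y(z)\,\mathrm d(P^n-P)\Big|\le K\sum_{i,j,y}\big|(P^n-P)(\Gamma_i\times\Gamma_j\times\{y\})\big| .$$
The right-hand side does not depend on $f$. It tends to $0$, since it involves finitely many $P$-continuity sets.

Finally, let $\eta_y(z)$ be the conditional probability of the label $y$ given $z$ under $P$. Since $\Pi$ is self-adjoint on $L^2(\mu^2)$,
$$\Big|\int(\Pi u_y-u_y)(z)\,\mathrm dP\Big|=\Big|\sum_y\int u_y\,(\Pi\eta_y-\eta_y)\,\mathrm d\mu^2\Big|\le K\sum_y\|\Pi\eta_y-\eta_y\|_{L^1(\mu^2)} .$$
Add the three bounds and take the supremum over $f$. The result follows from (6.2) by letting $n\to\infty$ and then $\delta\to0$. ■

**Proposition 6.2** *There exist $h_n\in\mathcal F$ and $\mu_n\in\mathcal M$ such that $\mu_n\to\mu$ weakly and, for every bounded Lipschitz $\psi$,*
$$\liminf_{n\to\infty}\int|h_n-\psi|\,\mathrm d\mu_n^2\ge\Omega_0/4 .$$

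**Proof of Proposition 6.2.** Choose $h_n\in\mathcal F$ and a $1/n$-perturbation with $\mathbb E|h_n(Z')-h_n(Z'')|\ge\Omega_0-1/n$. Let $\nu'$ and $\nu''$ be the laws of $X'$ and $X''$, and set $\mu_n=(\nu'+\nu'')/2$. This law belongs to $\mathcal M$ by convexity, and $\rho(\mu_n,\mu)\le1/n$. Since $4\mu_n^2\ge(\nu')^2+(\nu'')^2$,
$$\begin{aligned}
4\int|h_n-\psi|\,\mathrm d\mu_n^2&\ge\mathbb E|h_n(Z')-\psi(Z')|+\mathbb E|h_n(Z'')-\psi(Z'')|\\
&\ge\Omega_0-1/n-\mathbb E|\psi(Z')-\psi(Z'')| .
\end{aligned}$$
We conclude by (6.1). ■

Statement (a) of Theorem 3.1 is Proposition 6.1 with $\mathcal F=\mathcal G$, $\ell(v,y)=(1-vy)/2$ and $L=1/2$.

For (b), apply Proposition 6.2 to $\mathcal G$, and let $P^n$ be the image of $\mu_n^2$ under $z\mapsto(z,h_n(z))$. This is an edge law with $\mathbf R^n(h_n)=0$. The sequence is tight because $\mu_n^2\to\mu^2$ weakly. After extracting a subsequence and relabeling, it converges weakly to a law $P$, which is an edge law with vertex law $\mu$. For bounded Lipschitz $\psi$,
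$$\int|y-\psi(z)|\,\mathrm dP=\lim_{n\to\infty}\int|h_n-\psi|\,\mathrm d\mu_n^2\ge\omega_0/2 .$$
By density, the left-hand side is also at least $\omega_0/2$ when $\psi$ is a rule $h$. In that case it equals $2\mathbf R(h)$. ■

### 6.2 Proof of Proposition 3.1

Given two copies of a $\delta$-perturbation, let $E$ be the event that $\|Z'-Z\|\le\delta$ and $\|Z''-Z\|\le\delta$. Its probability is at least $1-2\delta$.

(i) If $E$ occurs and $g(Z')\ne g(Z'')$, the segment from $Z'$ to $Z''$ meets $\partial G$. Hence $Z\in(\partial G)^{2\delta}$.

(ii) If $g(Z')\ne g(Z'')$, the value of $g$ changes at one of the four steps
$$(X_1',X_2')\to(X_1',X_2)\to(X_1,X_2)\to(X_1'',X_2)\to(X_1'',X_2'').$$
On $E$, a change at the first step forces $X_2\in(\partial G_{X_1'})^{2\delta}$. Conditionally on the first copy, this has probability at most $\sup_x\mu\{(\partial G_x)^{2\delta}\}$. The other steps are treated in the same way, using the symmetry of $g$ and conditioning on the copy that does not move.

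(iii) Use the coupling of Section 6.1 with $\nu=\mu$, so that $\tau(\nu)=0$. By (6.4),
$$\|g-\Pi g\|_{L^1(\mu^2)}\le\mathbb E|g(Z')-g(Z)|\le2\omega(\delta).$$
The functions $\Pi g$ form a bounded subset of a finite-dimensional space. Hence **(H)** implies total boundedness.

Conversely, let $\mathcal M=\{\mu\}$, and let $\psi_1,\dots,\psi_r$ be bounded Lipschitz functions such that every $g\in\mathcal G$ is within $\varepsilon$ of one of them in $L^1(\mu^2)$. As $Z'$ and $Z''$ have law $\mu^2$,
$$\mathbb E|g(Z')-g(Z'')|\le2\varepsilon+\max_l\mathbb E|\psi_l(Z')-\psi_l(Z'')|.$$
Inequality (6.1) then gives $\omega_0\le\varepsilon$.

(iv) Take a $\gamma$-perturbation with $\gamma\le\delta$, and reset $X'=X''=X$ whenever one of the displacements exceeds $\gamma$. This changes $\mathbb P\{g(Z')\ne g(Z'')\}$ by at most $2\gamma$. Using $t$ independent copies of the new triple in the definition of $\omega_t$, we get $\omega(\gamma)\le\omega_t(\delta)+2\gamma$. Thus $\omega_0\le\omega_t(\delta)$.

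For the reverse inequality, fix $\delta$. For all large $t$, the empirical measure $\nu$ of $X_1,\dots,X_t$ satisfies $\tau(\nu)\le\delta/2$ with probability at least $1-\delta$. Fix a realization $x_1,\dots,x_t$ with this property, and points $x_i',x_i''$ within $\delta$ of $x_i$. Let $J$ be uniform on $\{1,\dots,t\}$ and couple $X$ with $x_J$ as in (6.3). Then $(X,x_J',x_J'')$ is a $2\delta$-perturbation, so that
$$\frac1{t^2}\sum_{i\ne j}\mathbf 1_{\{g(x_i',x_j')\ne g(x_i'',x_j'')\}}\le\omega(2\delta).$$
It follows that $\omega_t(\delta)\le\omega(2\delta)+1/t+\delta$. Let $t\to\infty$ and then $\delta\to0$. ■

### 6.3 Proof of Corollary 3.1

Give the diagonal labels $Y_{ii}$ arbitrary values in $\{-1,1\}$, and let $\widehat P_n$ be the empirical measure of the $n^2$ triples $(X_i,X_j,Y_{ij})$. It is an edge law, and $|\mathbf R_{\widehat P_n}(g)-R_n(g)|\le1/n$ for every $g$.

For bounded continuous $\psi$, the variable $\int\psi\,\mathrm d\widehat P_n$ has mean $\int\psi\,\mathrm dP^n+O(1/n)$. Its variance is $O(1/n)$, since only $O(n^3)$ of the $n^4$ covariances can be nonzero. By Chebyshev's inequality,
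$$\mathbb P\{\widehat P_n\in\mathcal U\}\to1 \tag{6.5}$$
for every weak neighborhood $\mathcal U$ of $P$ defined by finitely many test functions.

Assume **(H)** and fix $\varepsilon>0$. There is such a neighborhood $\mathcal U$ in which every edge law $Q$ satisfies $\sup_{\mathcal G}|\mathbf R_Q-\mathbf R|\le\varepsilon$. Otherwise, the weak topology being metrizable, some admissible sequence would contradict Theorem 3.1 (a). When both $P^n$ and $\widehat P_n$ lie in $\mathcal U$,
$$\Big|\mathbf R^n(g_n)-\inf_{\mathcal G}\mathbf R\Big|\le3\varepsilon+2/n .$$
Since risks are bounded, (6.5) gives the required convergence.

Assume now that $\omega_0>0$. Let $Q^k\to P$ be the sequence built for Theorem 3.1 (b), whose labels are given by the rules $h_k\in\mathcal G$. Apply (6.5) to the constant sequence $Q^k$, with $Y_{ij}=h_k(X_i,X_j)$ for all $i$ and $j$. This provides an edge law $\widetilde Q^k$ with $\rho(\widetilde Q^k,Q^k)\le1/k$, with labels still given by $h_k$, and with a finitely supported vertex law $\nu_k$.

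Choose $n_1<n_2<\cdots$ such that $n_k$ draws from $\nu_k$ contain every point of its support at least twice with probability at least $1-1/k$. We may take $n_1=2$. Set $P^n=\widetilde Q^k$ for $n_k\le n<n_{k+1}$. This sequence is admissible. Every minimizer $g_n$ has zero empirical risk, so on the event just described it agrees with $h_k$ on the support of $\nu_k^2$. Hence $\mathbb E\mathbf R^n(g_n)\to0$, while $\inf_{\mathcal G}\mathbf R\ge\omega_0/4>0$. ■

### 6.4 Proof of Theorem 3.2

*Lower bound.* Take $g\in\mathcal G$ and two copies of a $\delta/2$-perturbation. Let $\widetilde X_i$ equal $X_i'$ or $X_i''$ according to independent fair coins, and set $\widetilde Z=(\widetilde X_1,\widetilde X_2)$ and $Y=g(\widetilde Z)$. The laws $P$ of $(Z,Y)$ and $Q$ of $(\widetilde Z,Y)$ are edge laws with the required vertex laws, and $\rho(P,Q)\le\delta$. We have $\mathbf R_Q(g)=0$, whereas for every rule $h$,
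$$\mathbf R_P(h)\ge\tfrac14\mathbb P\{h(Z)\ne g(Z')\}+\tfrac14\mathbb P\{h(Z)\ne g(Z'')\}\ge\tfrac14\mathbb P\{g(Z')\ne g(Z'')\}.$$
Taking the supremum gives $\Delta(\delta)\ge\omega(\delta/2)/4$.

*Upper bound.* Let $\rho(P,Q)\le\delta$. By Strassen's theorem (Dudley [5], Section 11.6), there are variables $(V,Y)$ with law $P$ and $(V',Y')$ with law $Q$ such that the event
$$E=\{\|V-V'\|\le\delta,\ Y=Y'\}$$
has probability at least $1-\delta$. Write $V=(V_1,V_2)$ and $V'=(V_1',V_2')$. The pairs $(V_1,V_1')$ and $(V_2,V_2')$ need not be independent, so $\omega$ does not apply directly.

Let $U=(U_1,U_2)$ be uniform on the unit ball of $\mathcal X^2$ and independent of everything else. Its two components are independent. For $g\in\mathcal G$,
$$|\mathbf R_Q(g)-\mathbf R_P(g)|\le\delta+\mathbb P\{g(V')\ne g(V'+d\delta U)\}+\mathbb P\{E,\ g(V'+d\delta U)\ne g(V)\}. \tag{6.6}$$

The triple $(V_1,V_1',V_1'+d\delta U_1)$ is a $(d+1)\delta$-perturbation. As $V_1',V_2',U_1,U_2$ are independent, the pair $(Z',Z'')$ formed from two independent copies of this triple has the law of $(V',V'+d\delta U)$. The first probability in (6.6) is therefore at most $\omega((d+1)\delta)$.

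On $E$, the ball of center $V'$ and radius $d\delta$ is contained in the ball of center $V$ and radius $(d+1)\delta$. The ratio of their volumes is $(1+1/d)^{2d}\le e^2$. Conditioning on $(V,Y,V',Y')$, we bound the second probability in (6.6) by
$$e^2\,\mathbb P\{g(V+(d+1)\delta U)\ne g(V)\}\le e^2\,\omega\big((d+1)\delta\big),$$
where we used the perturbation $(V_1,V_1,V_1+(d+1)\delta U_1)$. Since $1+e^2<9$, the upper bound follows.

*Optimality.* Let $\mu$ be the law of a vector with independent coordinates, the first $d-1$ being uniform on $\{0,\delta\}$ and the last uniform on $\bigcup_{k=1}^{d-1}[k-\frac14,k+\frac14]$. This law is nonatomic. For $x\in\mathbb R^d$, let $b_k(x)=\mathbf 1_{\{x^{(k)}>\delta/2\}}$, and let $\iota(x)$ be the element of $\{1,\dots,d-1\}$ nearest to $x^{(d)}$, ties going to the smaller one. Let $\mathcal G$ consist of the single rule
$$g(x_1,x_2)=(-1)^{b_{\iota(x_2)}(x_1)+b_{\iota(x_1)}(x_2)} .$$
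Let $P$ and $Q$ have vertex law $\mu$ and labels $g$ and $-g$, respectively. Exchanging the values $0$ and $\delta$ in coordinate $\iota(x_2)$ of $x_1$ preserves $\mu^2$, moves $z$ by $\delta$, and changes the sign of $g$. Hence $\rho(P,Q)\le\delta$ and $\Delta(\delta)=1$.

Now take two copies of an $r$-perturbation with $r<1/4$. When the displacements of $X_i$ are at most $r$, they leave $\iota(X_i)$ unchanged, and the set $N_i=\{k:b_k(X_i')\ne b_k(X_i'')\}$ has at most $4r/\delta$ elements. If this holds for both copies, $g(Z')\ne g(Z'')$ requires $\iota(X_2)\in N_1$ or $\iota(X_1)\in N_2$. By independence,
$$\omega(r)\le2r+\frac{8r}{(d-1)\delta}.$$
For small $\delta$, the assumed inequality thus gives $1\le C\{\delta+2\lambda\delta+8\lambda/(d-1)\}$. It remains to let $\delta\to0$. ■

### 6.5 Proof of Theorem 3.3

We treat the two choices of $\mathcal M$ together, and begin with (b).

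Let $C\times D$ be an undecided (respectively, strongly undecided) Cantor rectangle. Passing to Cantor subsets, we may assume that $C$ and $D$ are disjoint. Let $\mu$ be a nonatomic law giving mass $1/2$ to each. Given $\delta>0$, choose finite $\delta/2$-nets $C_0\subset C$ and $D_0\subset D$. Let $g$, $S_a^\sigma$ and $T_b^\sigma$ be given by the definition, with radius $\delta/2$. Put a probability measure on each of these sets. In the strong case we take it nonatomic, which is possible because an uncountable Borel set contains a Cantor set (Kechris [10], Theorem 13.6).

Draw $X$ from $\mu$. If $X\in C$, let $a$ be its nearest point in $C_0$, with ties broken in a fixed order, and draw $X'$ from $S_a^{1}$ and $X''$ from $S_a^{-1}$. If $X\in D$, do the same with $D_0$ and the sets $T_b^{\pm1}$. This is a $\delta$-perturbation, and $g(Z')\ne g(Z'')$ whenever $Z\in(C\times D)\cup(D\times C)$. So $\omega(\delta)\ge1/2$ for all $\delta$. The last assertion of (b) follows from Theorem 3.1 (b).

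We prove (a) by contraposition. Suppose that $\omega_0>0$ for some nonatomic $\mu$. For each $k$, choose $h_k\in\mathcal G$ and a $1/k$-perturbation with $\mathbb P\{h_k(Z')\ne h_k(Z'')\}\ge\omega_0-1/k$. Say that two triples $(x,x',x'')$ and $(\bar x,\bar x',\bar x'')$ are *$k$-linked* if $x',x''$ are within $1/k$ of $x$, if $\bar x',\bar x''$ are within $1/k$ of $\bar x$, and if
$$h_k(x',\bar x')=1,\qquad h_k(x'',\bar x'')=-1 .$$
After exchanging $X'$ and $X''$ if necessary, two independent copies of the $k$-th perturbation are $k$-linked with probability at least $(\omega_0-3/k)/2$.

Let $W_i=(X_i,X_i',X_i'')$, $i\ge0$, and $\bar W_j=(\bar X_j,\bar X_j',\bar X_j'')$, $j\ge1$, be independent copies of this perturbation. For Borel subsets $U_1,\dots,U_s,V_1,\dots,V_t$ of $\mathcal X$, let $\lambda_k(U_1,\dots,U_s;V_1,\dots,V_t)$ be the probability that
$$X_i\in U_i,\quad\bar X_j\in V_j,\quad W_i\text{ and }\bar W_j\text{ are $k$-linked},\qquad\text{for all }1\le i\le s,\ 1\le j\le t .$$
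Call the family *heavy* if $\limsup_k\lambda_k>0$. The family $(\mathcal X;\mathcal X)$ is heavy, and the members of a heavy family are nonempty.

**Proposition 6.3** *Let $\gamma>0$. Any member of a heavy family can be replaced by two disjoint compact subsets of itself, of diameter at most $\gamma$, in such a way that the enlarged family is heavy.*

**Proof of Proposition 6.3.** By symmetry, it is enough to treat $U_1$. Write $\lambda_k$ for the probability attached to the given family, and let $c=\limsup_k\lambda_k$. For a Borel set $H\subset\mathcal X^2$, let $m_k(H)$ be the probability that all of the following hold:

- $(X_0,X_1)\in H$;
- $X_i\in U_i$ for $2\le i\le s$, and $\bar X_j\in V_j$ for $1\le j\le t$;
- $W_i$ and $\bar W_j$ are $k$-linked for $0\le i\le s$ and $1\le j\le t$.

Then $m_k$ is a measure, and $m_k\le\mu^2$ for every $k$.

Let $q$ be the conditional probability of the event defining $\lambda_k$, given $W_2,\dots,W_s,\bar W_1,\dots,\bar W_t$. Given these variables, $W_0$ and $W_1$ are independent and identically distributed. Hence
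$$m_k(U_1\times U_1)=\mathbb Eq^2\ge(\mathbb Eq)^2=\lambda_k^2 .$$

The diagonal of $\mathcal X^2$ is $\mu^2$-null because $\mu$ is nonatomic. Its complement is a countable union of products of two disjoint balls of diameter at most $\gamma$. Keep finitely many of these products, intersect their factors with $U_1$, and use the inner regularity of $\mu$. This gives finitely many products $K_l\times K_l'$ of two disjoint compact subsets of $U_1$, of diameter at most $\gamma$, which cover $U_1\times U_1$ up to a set of $\mu^2$-measure at most $c^2/2$. Therefore, for every $k$,
$$\sum_lm_k(K_l\times K_l')\ge\lambda_k^2-c^2/2 .$$
It follows that $\limsup_km_k(K_l\times K_l')>0$ for some $l$. This says that $(K_l,K_l',U_2,\dots,U_s;V_1,\dots,V_t)$ is heavy. ■

Start from $(\mathcal X;\mathcal X)$. At stage $m\ge1$, split each set of the previous stage in turn, with $\gamma=1/m$. We obtain a heavy family $(U_1^m,\dots,U_N^m;V_1^m,\dots,V_N^m)$, where $N=2^m$. On each side, the sets are nonempty, compact and pairwise disjoint, have diameter at most $1/m$, and each contains two sets of the next stage. Hence
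$$C=\bigcap_m\bigcup_iU_i^m\quad\text{and}\quad D=\bigcap_m\bigcup_jV_j^m$$
are Cantor sets.

Fix $\delta>0$ and $m>2/\delta$. Choose $k>2/\delta$ such that $\lambda_k>0$ for the family of stage $m$. For $\sigma=\pm1$, let $E^\sigma$ be the Borel set of points $(x_1,\dots,x_N,\bar x_1,\dots,\bar x_N)$ such that
$$\operatorname{dist}(x_i,U_i^m)\le1/k,\quad\operatorname{dist}(\bar x_j,V_j^m)\le1/k,\quad h_k(x_i,\bar x_j)=\sigma\qquad\text{for all }i,j .$$
The set $E^{1}$ has positive measure under the $2N$-fold power of the law of $X'$, and $E^{-1}$ under that of the law of $X''$. In particular, each $E^\sigma$ contains a product $\prod_iS_i^\sigma\times\prod_jT_j^\sigma$ of singletons.

If $\mathcal M=\mathcal M_{\rm na}$, the factors can be taken to be uncountable Borel sets. Indeed, by Eggleston's theorem [7], a Borel subset of $[0,1]^2$ of positive measure contains a product of two nonempty perfect sets, the second of positive measure. Moreover, a Polish space with a nonatomic probability measure is Borel isomorphic to $[0,1]$ with Lebesgue measure ([10], Theorem 17.41). So, for nonatomic $\nu$ and $r\ge2$, a Borel set of positive $\nu^{\otimes r}$-measure contains a product $S\times E'$ of Borel sets, with $S\subset\mathcal X$ uncountable and $\nu^{\otimes(r-1)}(E')>0$. The claim follows by induction on $r$.

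Finally, for $a\in C\cap U_i^m$ and $b\in D\cap V_j^m$, put $S_a^\sigma=S_i^\sigma$ and $T_b^\sigma=T_j^\sigma$. These sets lie within $1/k+1/m<\delta$ of $a$ and $b$, respectively, and $h_k=\sigma$ on their product. Thus $C\times D$ is undecided, and strongly undecided when $\mathcal M=\mathcal M_{\rm na}$. ■

### 6.6 Proof of Theorem 4.1

The inequality in (a) is Proposition 6.1 with $\ell(v,y)=\phi(-vy)$. Suppose that $\mathcal M=\mathcal M_{\rm all}$ and $\Omega_0=0$. As in Section 6.3, there is for each $\varepsilon>0$ a neighborhood $\mathcal U$ of $P$ in which the cost under every edge law is within $\varepsilon$ of $\mathbf A$, uniformly over $\mathcal F$. When $P^n$ and $\widehat P_n$ lie in $\mathcal U$, we get $|\mathbf A^n(f_n)-\inf_{\mathcal F}\mathbf A|\le3\varepsilon+O(1/n)$. The costs being bounded, (6.5) completes the proof of (a).

For (b), take $h_n$ and $\mu_n$ from Proposition 6.2. Let $P^n$ be the edge law with vertex law $\mu_n$ under which the label $1$ has conditional probability
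$$\eta^n(z)=\frac{\phi'(h_n(z))}{\phi'(h_n(z))+\phi'(-h_n(z))}.$$
By tightness, we may extract a subsequence and assume that $(P^n)$ is admissible. The function
$$v\mapsto\eta^n(z)\phi(-v)+(1-\eta^n(z))\phi(v)$$
has zero derivative at $h_n(z)$, and its second derivative is at least $\kappa$ on $[-B,B]$. For every Lipschitz $\psi:\mathcal X^2\to[-B,B]$, we thus have
$$\mathbf A^n(\psi)\ge\mathbf A^n(h_n)+\frac\kappa2\int(\psi-h_n)^2\,\mathrm d\mu_n^2\ge\inf_{\mathcal F}\mathbf A^n+\frac\kappa2\Big(\int|\psi-h_n|\,\mathrm d\mu_n^2\Big)^2 .$$
Weak convergence and Proposition 6.2 give
$$\mathbf A(\psi)\ge\limsup_{n\to\infty}\ \inf_{\mathcal F}\mathbf A^n+\frac{\kappa\Omega_0^2}{32}.$$
Every $f\in\mathcal F$ is a limit in $L^1(\mu^2)$ of such functions $\psi$, and $|\mathbf A(f)-\mathbf A(\psi)|\le L_B\|f-\psi\|_{L^1(\mu^2)}$. The last display therefore holds with $f$ in place of $\psi$, which proves (b). ■
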